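\documentclass[12pt]{article}

\usepackage{amssymb, amsmath, amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\braket}[2]{\langle #1|#2\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\Id}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\arctanh}{arctanh}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short proof of the gentle data-processing inequality using two orthogonal states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $\alpha$-gentle measurement moves a quantum state by at most $\alpha$ in trace distance, whichever outcome occurs. Butucea, Johannes and Stein proved a quantum data-processing inequality (qDPI) for such measurements: the symmetrized Kullback-Leibler divergence between two outcome distributions is at most $(8\alpha)^2/(1-2\alpha)^4$ times the squared trace distance between the measured states. We derive this inequality in a few lines from the observation that two orthogonal pure states are still almost orthogonal after a gentle measurement. The argument applies gentleness to no mixed state and has no parameter to optimize. It yields the smaller constant $(4\alpha)^2/(1-2\alpha)^2$, which is asymptotically optimal for small $\alpha$. A separate short argument gives the best constant relating gentleness to quantum differential privacy and confirms a conjecture of the same authors.
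\end{abstract}

\section{Introduction}

Whoever learns something about an unknown quantum state also changes it. A measurement is called \textit{gentle} if this change is guaranteed to be small, so that the system remains usable afterwards. The basic statistical question is how much information such a measurement can still deliver.

The notion was formalized in \cite{AR19}, where it was tied to differential privacy, and it has since played a role in the study of quantum backpropagation \cite{AKH23}. The main theorem of \cite{BJS25} answers the question above. It is a quantum data-processing inequality (qDPI), modelled on the one of \cite{DJW13} for locally private mechanisms, and it implies that gentle tomography and gentle state certification with accuracy $\epsilon$ require $\Omega(1/(\epsilon^2\alpha^2))$ copies. The dependence of these rates on the dimension was studied later in \cite{BJS26a, BJS26b}.

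The difficulty in the qDPI is to show that the probability of each outcome barely depends on the state. The only proof that we know of, the one in \cite{BJS25}, refines an argument of \cite{AR19}. It mixes two orthogonal states with a free weight, computes how the outcome updates this weight, compares the disturbances of the mixture and of its two components, and then chooses the best weight. That argument applies gentleness to a mixed state, whereas the hypothesis of the qDPI guarantees it only for pure states. It therefore also needs a transfer from pure to mixed states. For positive measurement operators this is done by purification in \cite[Lemma 6]{BJS25}, and a general statement is \cite[Proposition 19]{AR19}.

Here we replace all of these steps by the computation of one inner product. For each outcome there are two orthogonal pure states whose overlap after the measurement \textit{equals} the relative spread of the probability of that outcome. Each of the two states moves by at most $\alpha$, so this overlap is at most $2\alpha$. The pair itself is classical: it is the extremal pair in Wielandt's inequality (see \cite{LS12}), and it is known that linear maps which almost preserve orthogonality are close to multiples of isometries \cite{Chm05, Tur07}. Our contribution is to apply this idea to gentleness. None of these results is assumed in the proof.

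Section~\ref{sec:background} fixes the notation. In Section~\ref{sec:gentleness} we define gentleness and compute the overlap, and in Section~\ref{sec:qDPI} we deduce the qDPI with an improved constant. This completes the proof. Section~\ref{sec:discussion} discusses the scope of the method. Section~\ref{sec:additional} proves a refinement for all $\alpha<1$, on which the qDPI does not depend.

\section{Background on quantum statistics}
\label{sec:background}
We keep the setting and the normalizations of \cite{BJS25}.

\subsection{States and measurements}
A state on $\mathbb{C}^d$ is a positive semi-definite matrix of trace one. It is pure if it has the form $\ket{\psi}\bra{\psi}$ for a unit vector $\ket{\psi}$. The sets of all states and of pure states are written $\mathcal{S}(\mathbb{C}^d)$ and $\mathcal{S}_{pure}(\mathbb{C}^d)$.

\begin{definition}
\label{def:measurement}
A measurement is a countable family $M=(M_y)_{y\in\mathcal{Y}}$ of $d\times d$ matrices such that the operators $E_y:=M_y^*M_y$ sum to the identity $\Id$. On the state $\rho$, its outcome $R_M$ equals $y$ with probability $\Tr(\rho E_y)$. If this probability is positive, the post-measurement state is
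\[
\rho_{M\to y}=\frac{M_y\rho M_y^*}{\Tr(\rho E_y)}.
\]
\end{definition}

In particular, a pure state $\ket{\psi}$ is sent to the pure state obtained by normalizing $M_y\ket{\psi}$.

\subsection{Distances between states and between distributions}
We write $\norm{\cdot}_{op}$ for the operator norm and $\norm{\rho-\sigma}_{Tr}=\frac12\Tr|\rho-\sigma|$ for the trace distance. For all states $\rho,\sigma$ and every matrix $B$,
\begin{align}
\norm{\rho-\sigma}_{op}&\le\norm{\rho-\sigma}_{Tr}, \label{eq:op}\\
\left|\Tr\big((\rho-\sigma)B\big)\right|&\le 2\norm{\rho-\sigma}_{Tr}\norm{B}_{op}. \label{eq:holder}
\end{align}
Indeed, $\rho-\sigma$ has trace zero, so its positive eigenvalues sum to $\norm{\rho-\sigma}_{Tr}$ and its negative ones to $-\norm{\rho-\sigma}_{Tr}$. This gives \eqref{eq:op}. For \eqref{eq:holder}, evaluate the trace in an eigenbasis of $\rho-\sigma$.

For two distributions with positive mass functions $p_1,p_2$, the symmetrized Kullback-Leibler divergence is
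\[
D_{KL}^{sym}(\mathcal{P}_1\|\mathcal{P}_2)=\sum_y\big(p_1(y)-p_2(y)\big)\log\frac{p_1(y)}{p_2(y)}.
\]

\section{Gentleness and orthogonality}
\label{sec:gentleness}

\begin{definition}{\normalfont(\cite{AR19, BJS25})}
Let $\alpha\in[0,1]$ and let $\mathcal{S}$ be a set of states. We call $M$ $\alpha$-gentle on $\mathcal{S}$, and write $M\in GM(\alpha,\mathcal{S})$, if $\norm{\rho-\rho_{M\to y}}_{Tr}\le\alpha$ whenever $\rho\in\mathcal{S}$ and $\Tr(\rho E_y)>0$.
\end{definition}

An outcome $y$ carries no information exactly when $E_y$ is a multiple of the identity. The next lemma shows that every outcome of a gentle measurement is close to this case.

\begin{lemma}
\label{lem:overlap}
Let $M$ be $\alpha$-gentle on $\mathcal{S}_{pure}(\mathbb{C}^d)$. For $y\in\mathcal{Y}$, let $m_y$ be the average of the smallest and the largest eigenvalue of $E_y$. Then
\[
\norm{E_y-m_y\Id}_{op}\le 2\alpha\, m_y.
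\]
\end{lemma}

\begin{proof}
Call the two eigenvalues $a\le b$, so that the left-hand side is $(b-a)/2$. We may assume $a<b$. Let $\ket{u},\ket{v}$ be unit eigenvectors for $b$ and $a$. The vectors $\ket{\psi_\pm}=(\ket{u}\pm\ket{v})/\sqrt2$ are orthonormal, and
\[
\bra{\psi_\pm}E_y\ket{\psi_\pm}=m_y>0,\qquad \bra{\psi_+}E_y\ket{\psi_-}=\frac{b-a}{2}.
\]
The outcome $y$ therefore sends them to the unit vectors $\ket{\psi'_\pm}=M_y\ket{\psi_\pm}/\sqrt{m_y}$. Put $\sigma_\pm=\ket{\psi_\pm}\bra{\psi_\pm}$ and $\sigma'_\pm=\ket{\psi'_\pm}\bra{\psi'_\pm}$. Gentleness and \eqref{eq:op} give $\norm{\sigma'_\pm-\sigma_\pm}_{op}\le\alpha$. Since $\sigma_+\sigma_-=0$,
\[
\frac{b-a}{2m_y}=\braket{\psi'_+}{\psi'_-}=\norm{\sigma'_+\sigma'_-}_{op}
=\norm{(\sigma'_+-\sigma_+)\sigma'_-+\sigma_+(\sigma'_--\sigma_-)}_{op}\le2\alpha. \qedhere
\]
\end{proof}

\begin{remark}
A measurement is $\delta$-quantum differentially private ($\delta$-qDP) if $\Tr(\rho E_y)\le e^\delta\Tr(\sigma E_y)$ for all states $\rho,\sigma$ and all $y$. For $\alpha<\frac12$, Lemma~\ref{lem:overlap} gives this property with $\delta=\log\frac{1+2\alpha}{1-2\alpha}$. This is half of the value in \cite[Lemma 7]{BJS25} and \cite[Theorem 2]{BJS26a}, where gentleness is assumed on all states.
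\end{remark}

\section{The gentle data-processing inequality}
\label{sec:qDPI}
We can now prove the qDPI. Write $\mathcal{P}_i^{R_M}$ for the distribution of the outcome on the state $\rho_i$, and $p_i(y)=\Tr(\rho_iE_y)$ for its mass function. The bound by the last term of \eqref{eq:main} is \cite[Theorem 3]{BJS25}, under the same hypotheses.

\begin{theorem}
\label{thm:qDPI}
Let $\mathcal{S}_{pure}(\mathbb{C}^d)\subseteq\mathcal{S}\subseteq\mathcal{S}(\mathbb{C}^d)$, let $\alpha\in[0,\frac12)$ and let $M\in GM(\alpha,\mathcal{S})$. All $\rho_1,\rho_2\in\mathcal{S}(\mathbb{C}^d)$ satisfy
\begin{equation}
\label{eq:main}
D_{KL}^{sym}\big(\mathcal{P}_1^{R_M}\big\|\mathcal{P}_2^{R_M}\big)
\le\left(\frac{4\alpha}{1-2\alpha}\right)^2\norm{\rho_1-\rho_2}_{Tr}^2
\le\left(\frac{8\alpha}{(1-2\alpha)^2}\right)^2\norm{\rho_1-\rho_2}_{Tr}^2.
\end{equation}
\end{theorem}

\begin{proof}
Set $\eta=\frac{4\alpha}{1-2\alpha}\norm{\rho_1-\rho_2}_{Tr}$, and discard the outcomes with $E_y=0$, which never occur. For the others, Lemma~\ref{lem:overlap} gives $p_i(y)\ge(1-2\alpha)m_y>0$. As $\rho_1-\rho_2$ has trace zero, \eqref{eq:holder} and the lemma also give
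\begin{equation}
\label{eq:pointwise}
\begin{aligned}
|p_1(y)-p_2(y)|&=\left|\Tr\big((\rho_1-\rho_2)(E_y-m_y\Id)\big)\right|\\
&\le4\alpha\,m_y\norm{\rho_1-\rho_2}_{Tr}\le\eta\min\{p_1(y),p_2(y)\}.
\end{aligned}
\end{equation}
The larger of the two probabilities is thus at most $1+\eta$ times the smaller one, so that $|\log(p_1(y)/p_2(y))|\le\log(1+\eta)\le\eta$. Multiplying this bound by \eqref{eq:pointwise} and summing, we get
\[
D_{KL}^{sym}\big(\mathcal{P}_1^{R_M}\big\|\mathcal{P}_2^{R_M}\big)\le\sum_y\eta^2\,p_1(y)=\eta^2.
\]
The second inequality in \eqref{eq:main} holds because $0<1-2\alpha\le1$.
\end{proof}

This last step is a condensed form of the outcome-by-outcome estimate of \cite{DJW13, BJS25}. For $\alpha\le\frac14$ the bound is at most $64\alpha^2\norm{\rho_1-\rho_2}_{Tr}^2$. If $n$ copies are measured separately and $\alpha$-gently, the divergences add up and the bound is multiplied by $n$. This is the form that enters the lower bounds on the sample size in \cite{BJS25}.

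The leading constant in Theorem~\ref{thm:qDPI} cannot be lowered. For each pair of states, the gentle Neyman-Pearson measurement of \cite[Theorem 4]{BJS25} is $\alpha$-gentle and has divergence at least $\big(\frac{4\alpha}{1+\alpha^2}\big)^2\norm{\rho_1-\rho_2}_{Tr}^2$. The best constant in the qDPI is therefore $16\alpha^2(1+O(\alpha))$ as $\alpha\to0$.

In \cite{BJS25} this conclusion is reached only for positive operators $M_y$. It is conjectured there, after Lemma 8, that replacing $M_y$ by $|M_y|=\sqrt{E_y}$ never makes a measurement less gentle. A different choice of test state proves this conjecture and extends the qDPI to every $\alpha<1$. The proof is given in Section~\ref{sec:additional}.

\begin{proposition}
\label{prop:sharp}
Let $\alpha\in[0,1)$ and let $M$ be $\alpha$-gentle on $\mathcal{S}_{pure}(\mathbb{C}^d)$. Then:
\begin{enumerate}
\item[(i)] $\lambda_{max}(E_y)\le\big(\frac{1+\alpha}{1-\alpha}\big)^2\lambda_{min}(E_y)$ for all $y$, that is, $M$ is $4\arctanh(\alpha)$-qDP.
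\item[(ii)] $D_{KL}^{sym}\big(\mathcal{P}_1^{R_M}\big\|\mathcal{P}_2^{R_M}\big)\le\big(\frac{4\alpha}{(1-\alpha)^2}\big)^2\norm{\rho_1-\rho_2}_{Tr}^2$ for all states $\rho_1,\rho_2$.
\item[(iii)] The measurement $(|M_y|)_{y\in\mathcal{Y}}$ is $\alpha$-gentle on $\mathcal{S}(\mathbb{C}^d)$.
\end{enumerate}
\end{proposition}

The quantum Label Switch of \cite[Lemma 9]{BJS25} attains equality in (i). For positive $M_y$, parts (i) and (ii) are in \cite{BJS25}. For invertible $M_y$, part (i) can also be deduced from the operator minimax theorem of \cite{AP71}, which provides a scalar $z$ with $\norm{\Id-zM_y}_{op}\le\alpha$; our proof is direct. The implication from (i) to (iii) is \cite[Corollary 4]{BJS26b}, and we reprove it for completeness.

\section{Discussion}
\label{sec:discussion}
The qDPI rests on one consequence of gentleness, namely that orthogonal states stay almost orthogonal. For each outcome, this is needed for just two pure states. The square in the bound appears because the same number $\eta$ controls both the relative difference of the likelihoods and the logarithm of their ratio.

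\subsection{From local to global gentleness}
Lemma~\ref{lem:overlap} tests the measurement on superpositions of eigenvectors of $E_y$. These are available whenever $\mathcal{S}$ contains the pure states, and hence on each register in the local setting of \cite{BJS25}. If a joint measurement of several registers is gentle on product states only, the superpositions may be entangled and our argument does not apply. It thus does not replace the mixing argument for the global result \cite[Theorem 5]{AR19}.

\subsection{From one operator per outcome to several}
We also used that pure states remain pure. This is built into Definition~\ref{def:measurement}, which is the notion of measurement in \cite{BJS25}. We make no claim about instruments with several Kraus operators per outcome.

\section{Additional proofs}
\label{sec:additional}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Fix $y$ with $E_y\neq0$, and let $a\le b$ be the extreme eigenvalues of $E_y$.

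\medskip
(i) We may assume $a<b$. Take $\ket{u},\ket{v}$ as in Lemma~\ref{lem:overlap}. The unit vector $\ket{w}=M_y\ket{u}/\sqrt b$ satisfies $M_y^*\ket{w}=\sqrt b\,\ket{u}$. In the plane spanned by $\ket{u}$ and $\ket{v}$, choose an orthonormal basis $\ket{e},\ket{f}$ with $\braket{w}{e}=0$, and adjust the phases so that $\braket{u}{e}\ge0$ and $\braket{u}{f}\ge0$. Put
\[
q=\frac{1-\alpha}{2}\in\big(0,\tfrac12\big],\qquad \ket{\psi}=\sqrt{1-q}\,\ket{e}+\sqrt q\,\ket{f}.
\]
Then $|\braket{w}{\psi}|^2\le q$. Since $1-q\ge q$ and $\braket{u}{e}^2+\braket{u}{f}^2=1$, we also have
\[
r:=|\braket{u}{\psi}|^2\ge q\big(\braket{u}{e}+\braket{u}{f}\big)^2\ge q.
\]
On $\ket{\psi}$ the outcome $y$ has probability $br+a(1-r)>0$. Let $\ket{\psi'}$ be the post-measurement state. Using $r\ge q$ for the first inequality, and gentleness with \eqref{eq:op} for the second,
\[
\frac{bq}{bq+a(1-q)}\le\frac{br}{br+a(1-r)}=|\braket{w}{\psi'}|^2\le|\braket{w}{\psi}|^2+\alpha\le1-q.
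\]
This rearranges to $bq^2\le a(1-q)^2$, which is the claim.

\medskip
(ii) By (i), $2\norm{E_y-m_y\Id}_{op}=b-a\le\frac{4\alpha}{(1-\alpha)^2}\,a$, and $0<a\le p_i(y)$. As in \eqref{eq:pointwise}, we obtain $|p_1(y)-p_2(y)|\le\eta\min\{p_1(y),p_2(y)\}$, now with $\eta=\frac{4\alpha}{(1-\alpha)^2}\norm{\rho_1-\rho_2}_{Tr}$. The rest of the proof of Theorem~\ref{thm:qDPI} is unchanged.

\medskip
(iii) By (i), the operator $B=2|M_y|/(\sqrt a+\sqrt b)$ satisfies
\[
\norm{B-\Id}_{op}=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}\le\alpha<1.
\]
Let $\ket{\Psi}$ be a purification of a state $\rho$, and let $\ket{\Psi'}$ be the normalization of $(B\otimes\Id)\ket{\Psi}$. Then $\ket{\Psi'}$ purifies the post-measurement state of $\rho$ under $|M_y|$. The trace distance between these two pure states is $\sqrt{1-|\braket{\Psi}{\Psi'}|^2}$, and the partial trace does not increase it \cite[Section 9.2]{NC00}. This number is the Euclidean distance from $\ket{\Psi}$ to the line $\mathbb{C}\ket{\Psi'}$, so it is at most $\norm{\ket{\Psi}-(B\otimes\Id)\ket{\Psi}}\le\alpha$.
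\end{proof}

\begin{thebibliography}{AKH{$^+$}23}

\bibitem[AKH{$^+$}23]{AKH23}
A.~Abbas, R.~King, H.-Y.~Huang, W.~J.~Huggins, R.~Movassagh, D.~Gilboa and J.~R.~McClean.
On quantum backpropagation, information reuse, and cheating measurement collapse.
arXiv:2305.13362, 2023.

\bibitem[AP71]{AP71}
E.~Asplund and V.~Pt\'ak.
A minimax inequality for operators and a related numerical range.
\emph{Acta Math.}, 126:53--62, 1971.

\bibitem[AR19]{AR19}
S.~Aaronson and G.~N.~Rothblum.
Gentle measurement of quantum states and differential privacy.
In \emph{Proceedings of STOC}, 2019. Numbering as in arXiv:1904.08747.

\bibitem[BJS25]{BJS25}
C.~Butucea, J.~Johannes and H.~Stein.
Sample-optimal learning of quantum states using gentle measurements.
arXiv:2505.24587, 2025.

\bibitem[BJS26a]{BJS26a}
C.~Butucea, J.~Johannes and H.~Stein.
Locally gentle state certification for high dimensional quantum systems.
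arXiv:2602.04550, 2026.

\bibitem[BJS26b]{BJS26b}
C.~Butucea, J.~Johannes and H.~Stein.
Optimal estimation of high-dimensional quantum states using locally gentle measurements.
arXiv:2607.24491, 2026.

\bibitem[Chm05]{Chm05}
J.~Chmieli\'nski.
Linear mappings approximately preserving orthogonality.
\emph{J. Math. Anal. Appl.}, 304:158--169, 2005.

\bibitem[DJW13]{DJW13}
J.~C.~Duchi, M.~I.~Jordan and M.~J.~Wainwright.
Local privacy, data processing inequalities, and statistical minimax rates.
arXiv:1302.3203, 2013.

\bibitem[LS12]{LS12}
M.~Lin and G.~Sinnamon.
The generalized Wielandt inequality in inner product spaces.
arXiv:1201.6294, 2012.

\bibitem[NC00]{NC00}
M.~A.~Nielsen and I.~L.~Chuang.
\emph{Quantum Computation and Quantum Information}.
Cambridge University Press, 2000.

\bibitem[Tur07]{Tur07}
A.~Turn\v{s}ek.
On mappings approximately preserving orthogonality.
\emph{J. Math. Anal. Appl.}, 336:625--631, 2007.

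\end{thebibliography}

\end{document}
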